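# Minimizing wasted votes: can an efficient algorithm beat the worst district map?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficiency gap measures partisan gerrymandering by the difference between the numbers of votes that two parties waste. Chatterjee, DasGupta, Palmieri, Al-Qurashi and Sidiropoulos studied its minimization when a hole-free polygon of $N$ grid cells is divided into $\kappa$ connected districts of equal population, with ties awarded to a fixed party. They ruled out every approximation ratio unless $\mathrm P=\mathsf{NP}$. Their proof needs exponentially large populations, and its two cases differ by a single seat. We prove the following in the same model.

- Let $2\le\kappa\le\beta N$ for a constant $\beta<1$. Any two valid maps differ in normalized efficiency gap by at most $\min\{\lfloor\kappa/2\rfloor,N-\kappa\}/\kappa$. Even for *polynomial* populations, it is $\mathsf{NP}$-hard to tell an optimum of zero from an optimum equal to this bound (exactly if $\beta<2/3$, and up to $o(1)$ otherwise).
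- For every fixed $\kappa\ge2$ and $\varepsilon>0$, an additive hardness of $\lfloor\kappa/2\rfloor/\kappa-\varepsilon$ persists on *squares with two voters per cell* and on *hole-free polygons with one voter per cell*. It persists even if the algorithm may unbalance the district populations by any constant factor.
- On *squares with one voter per cell*, the problem is solvable exactly in polynomial time for every fixed $\kappa$. Unless $\mathrm P=\mathsf{NP}$, it admits no approximation ratio there when $\kappa=\Theta(N^\alpha)$, for any rational $\alpha\in(1/2,1]$.

## 1 Introduction and Motivation

A numerical test for partisan gerrymandering is most useful if one can also draw a map that passes it. The *efficiency gap* of McGhee [13] and Stephanopoulos and McGhee [14] is a well-known test of this kind. A vote is wasted if it goes to a loser, or to a winner who did not need it. The efficiency gap is the absolute difference between the wasted votes of the two parties. Divided by the total population, it always lies between $0$ and $1/2$.

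Chatterjee, DasGupta, Palmieri, Al-Qurashi and Sidiropoulos [6] began the algorithmic study of this measure. Their hardness theorem [6, Theorem 4] excludes every approximation ratio for maps of $N$ cells and $2\le\kappa\le\beta N$ districts, assuming $\mathrm P\ne\mathsf{NP}$. It has two limitations. First, the reduction is from PARTITION, and the authors remark that the result does not cover polynomially bounded populations. Second, the normalized optima that it separates are $0$ and $1/\kappa$, which are close when $\kappa$ is large.

Chatterjee and DasGupta [5, Theorem 2] extended the inapproximability to approximately equal districts, again with populations written in binary. For bounded cell populations they proved that *exact* minimization is $\mathsf{NP}$-hard on general planar maps [5, Theorem 3]. They noted that these hard instances admit an approximation scheme, and suggested that finely grained data might make approximation feasible.

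Hardness is also known for other objectives. Kueng, Mixon and Villar [12] treat seat guarantees for voters located in the plane. Chuang, Hanguir and Stein [7] treat competitive districts on grids, by a reduction from Subset Sum. We know of no earlier constant additive hardness for the normalized efficiency gap in the model of [6] with polynomial populations.

### 1.1 Informal Overview of the Results and Their Significance

- Lemma 1 bounds the additive error of an *arbitrary* valid map. Our main result, Theorem 2, matches this bound throughout the range of $\kappa$ in [6], using polynomial populations. The match is exact for $\kappa\le\frac23(N-\sqrt N)$ and asymptotic beyond that. For example, for any fixed even $\kappa$ it is $\mathsf{NP}$-hard to decide whether some map has gap $0\%$ or every map has gap $50\%$.
- Theorem 3 shows that fine granularity and relaxed population balance do not help in the worst case, even together. For fixed $\kappa$, and for $\kappa=N^\alpha$ with rational $0<\alpha<1$, nearly the same gap occurs on squares with two voters per cell and on hole-free polygons with one voter per cell.
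- Theorems 4 and 7 treat squares with one voter per cell. This case is inapproximable for $\kappa=\Theta(N^\alpha)$ with rational $\alpha\in(1/2,1]$, but polynomial-time solvable for fixed $\kappa$. So for fixed $\kappa$, the two voters per cell in Theorem 3 cannot be reduced to one unless $\mathrm P=\mathsf{NP}$.

### 1.2 Some Remarks on the Technical Content

- As in [6], districts must be connected, no compactness is required, and Party A wins ties. Theorems 2 and 4 use this tie rule. The proof of Theorem 3 works under any tie rule.
- Bhore, Jana, Pandit and Roy [4] used rectilinear Steiner trees to show that finding one large color-balanced connected subgraph of a grid is hard. Our gadget starts from the same problem.
- From [6] we borrow the ideas of a fallback solution made of tied districts and of padding by one-cell districts. The combs in Section 5 are related to the canonical solutions of [6].
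- Three standard devices appear with proofs: the growth step from the two-part case of the Győri–Lovász theorem, the Hamiltonian cycle around a spanning tree of $2\times2$ blocks (see [8]), and the rounding of a vertex of a linear program. Extreme seat outcomes on two-colored grids were studied earlier in [1].

## 2 Formalization of the Optimization Problem

We identify cells with points of $\mathbb Z^2$. Two cells are adjacent if they share a side. Each cell holds a non-negative integer number of voters of each party. For a set $\mathcal Q$ of cells, $\mathrm{Pop}(\mathcal Q)$ is its number of voters. Its *margin* $\mu(\mathcal Q)$ is the number of A-voters minus the number of B-voters. Party A *wins* $\mathcal Q$ if $\mu(\mathcal Q)\ge0$. In this notation the definition in [6] reads

$$
\mathsf{Effgap}(\mathcal Q)=\begin{cases}\mu(\mathcal Q)-\frac12\mathrm{Pop}(\mathcal Q)&\text{if A wins }\mathcal Q,\\[2pt] \mu(\mathcal Q)+\frac12\mathrm{Pop}(\mathcal Q)&\text{otherwise.}\end{cases}
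$$

> **Problem name:** $\text{MIN-WVP}_\kappa$.
>
> **Input:** a hole-free rectilinear polygon $\mathcal P$ of $N$ cells with its voters, and an integer $2\le\kappa\le N$. We write $\Delta=\mathrm{Pop}(\mathcal P)/\kappa>0$.
>
> **Definitions:** a *plan* is a partition of $\mathcal P$ into connected districts $\mathcal Q_1,\dots,\mathcal Q_\kappa$. Its *gap* is $\big|\sum_j\mathsf{Effgap}(\mathcal Q_j)\big|$. It is an *equipartition* if every district has population $\Delta$.
>
> **Assumption:** an equipartition exists.
>
> **Objective:** find an equipartition of minimum gap. The minimum is denoted by $\mathsf{OPT}_\kappa(\mathcal P)$.

A plan is *$\varepsilon$-loose* if every district has population at least $\varepsilon\Delta$. This includes every plan whose district populations are within a factor $1/\varepsilon$ of each other.

The *rim* of a rectangle is its set of boundary cells. *Reading order* lists cells row by row from the top, each row from left to right.

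## 3 Mathematical Properties of Efficiency Gaps: How Bad Can a Valid Map Be?

If $\mathcal W$ is the union of the districts won by A, then the gap of a plan is

$$\big|\mu(\mathcal P)+\tfrac12\mathrm{Pop}(\mathcal P)-\mathrm{Pop}(\mathcal W)\big|.\tag{1}$$

For an equipartition in which A wins $z$ districts, this becomes the formula of [6, Lemma 1]:

$$\big|\mu(\mathcal P)+(\kappa/2-z)\Delta\big|.\tag{2}$$

**Lemma 1.** *Every equipartition has gap at most $\mathsf{OPT}_\kappa(\mathcal P)+\min\{\lfloor\kappa/2\rfloor,\,N-\kappa\}\,\Delta$.*

**Proof.** Let $x$ and $x^*$ be the signed sums $\sum_j\mathsf{Effgap}(\mathcal Q_j)$ for the given equipartition and for an optimal one. Each term has absolute value at most $\Delta/2$, so $|x|\le\kappa\Delta/2$. If $|x|>\lfloor\kappa/2\rfloor\Delta$, then the distance from $x$ to $\Delta\mathbb Z$ is $|x|-\lfloor\kappa/2\rfloor\Delta$. Since $x-x^*\in\Delta\mathbb Z$, this distance is at most $|x^*|$. The first bound follows.

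At most $N-\kappa$ optimal districts have more than one cell. Each of the others is a single cell of population $\Delta$. In any equipartition, such a cell is the only populated cell of its district and decides the winner. The two seat counts therefore differ by at most $N-\kappa$, and (2) gives the second bound. ∎

## 4 Approximation Hardness Results for $\text{MIN-WVP}_\kappa$

**Theorem 2.** *Fix a rational $\varepsilon\in(0,1)$. Let $\kappa=\kappa(N)$ be polynomial-time computable, with $2\le\kappa\le N-2N^\varepsilon$ for all large $N$, and put*

$$k=\min\big\{\lfloor\kappa/2\rfloor,\ \lfloor N-\kappa-N^\varepsilon\rfloor\big\}.$$

*It is $\mathsf{NP}$-hard to distinguish $\mathsf{OPT}_\kappa(\mathcal P)=0$ from $\mathsf{OPT}_\kappa(\mathcal P)=k\Delta$, even when $\mathrm{Pop}(\mathcal P)=O(N^4)$.*

**Remark 1.** Unless $\mathrm P=\mathsf{NP}$, no polynomial-time algorithm achieves any approximation ratio, or any additive error smaller than $k\Delta$. Take $\varepsilon=1/2$. For $\kappa\le\frac23(N-\sqrt N)$ we have $k=\lfloor\kappa/2\rfloor$, which is exactly the bound of Lemma 1. For larger $\kappa$ the two bounds differ by $O(\mathrm{Pop}(\mathcal P)/\sqrt N)$.

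**Theorem 3.** *Fix a rational $\varepsilon\in(0,1/10]$. Let $\kappa\ge2$ be fixed, or let $\kappa=N^\alpha$ for a fixed rational $\alpha\in(0,1)$. Restrict the input either to squares with exactly two voters in every cell, or to hole-free polygons with exactly one voter in every cell. In both cases the following hold.*

**(a)** *It is $\mathsf{NP}$-hard to distinguish instances with $\mathsf{OPT}_\kappa(\mathcal P)\le\big(\frac12-\frac{\lfloor\kappa/2\rfloor}\kappa+\varepsilon\big)\mathrm{Pop}(\mathcal P)$ from instances in which every $\varepsilon$-loose plan has gap at least $(\frac12-\varepsilon)\mathrm{Pop}(\mathcal P)$.*

**(b)** *If $\kappa\ge3$, it is $\mathsf{NP}$-hard to distinguish instances with $\mathsf{OPT}_\kappa(\mathcal P)=0$ from instances in which every $\varepsilon$-loose plan has gap at least $\big(\frac{\lfloor(\kappa-1)/2\rfloor}\kappa-\varepsilon\big)\mathrm{Pop}(\mathcal P)$.*

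**Theorem 4.** *Fix a rational $\alpha\in(1/2,1]$. On squares with exactly one voter in every cell and $\kappa=\Theta(N^\alpha)$, it is $\mathsf{NP}$-hard to decide whether $\mathsf{OPT}_\kappa(\mathcal P)=0$. For $\alpha=1$ this holds with districts of $600$ cells.*

In every instance constructed below, some equipartition can be found in polynomial time.

### 4.1 A Gadget from Steiner Trees

For a finite set $Y\subset\mathbb Z^2$, let $\mathrm{smt}(Y)$ be the least number of edges of a tree in the grid $\mathbb Z^2$ that contains $Y$. By Hanan's theorem [11], this equals the length of a shortest rectilinear Steiner tree for $Y$, and it is attained inside the bounding box of $Y$. In particular, $\mathrm{smt}(\lambda Y)=\lambda\,\mathrm{smt}(Y)$ for every positive integer $\lambda$.

Deciding whether $\mathrm{smt}(X)\le L$ is $\mathsf{NP}$-complete even when $L$ and all coordinates are polynomially bounded ([9]; [10, problem ND13]). After doubling these numbers, we may assume that $(X,L)$ is either a *yes-instance*, with $\mathrm{smt}(X)\le L$, or a *no-instance*, with $\mathrm{smt}(X)\ge L+2$. We also assume $t=|X|\ge2$.

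Fix integers $2\le r<\lambda$. The *town* of $x\in\mathbb Z^2$ is $\lambda x+\{0,\dots,r-1\}^2$. The *road* of a grid edge $\{x,x'\}$ is the straight segment of cells from $\lambda x$ to $\lambda x'$. A *drawing* of a finite forest $F$ in the grid consists of the roads of all its edges and the towns of some of its vertices.

**Lemma 5.**

**(a)** *If a drawing lies in a rectangle with sides at least $3$ and contains at most one rim cell, then its complement in the rectangle is connected.*

**(b)** *Place towns at the points of $X$. Suppose that a connected set $\mathcal Q$ meets exactly the towns of $Y\ne\emptyset$ and has $b$ cells outside the towns. Then some connected set of at most $b+4r|Y|$ cells contains $\lambda Y$ and those $b$ cells.*

**Proof.** (a) Call a cell of $\mathbb Z^2$ *free* if it is outside the drawing. Let $\Phi_x$ be the set of free cells of the square $\lambda x+\{1,\dots,\lambda-1\}^2$. At most a lower left corner square is missing from it. So $\Phi_x$ is connected and contains the top row and the right column of the square.

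If $\{x,x+(1,0)\}\notin F$, then the cell $\lambda x+(\lambda-1,0)$ is free and joins $\Phi_x$ to $\Phi_{x-(0,1)}$. Vertical edges are symmetric. Since $F$ is finite and acyclic, the duals of the edges outside $F$ connect all faces of the grid. Hence all the sets $\Phi_x$ lie in one component of free cells.

A free cell $\lambda x+(i,0)$ with $0<i<\lambda$ is adjacent to $\Phi_{x-(0,1)}$, and the case $\lambda x+(0,i)$ is symmetric. If $\lambda x$ is free, then so is its neighbor $\lambda x+(1,0)$. Thus the free cells of $\mathbb Z^2$ are connected. Every free cell of the rectangle can therefore reach the free part of the rim, which is connected.

(b) For each $x\in Y$, replace the part of $\mathcal Q$ in the town of $x$ by the rim of that town. This rim is connected, contains $\lambda x$, and has fewer than $4r$ cells. Paths enter and leave a town only through its rim, so connectivity is preserved. ∎

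**Lemma 6.** *Given $(X,L)$ and an integer $G\ge1$ in unary, one can construct in polynomial time a rectangle $\Gamma$, weights $w:\Gamma\to\{+1,-1\}$, a non-corner cell of its left side called the gate, and a positive integer $s\le|\Gamma|/3$, with the properties below. Call $S\subset\Gamma$ a **split** if $|S|=s$, the set $S$ meets the rim exactly in the gate, and both $S$ and $\Gamma\setminus S$ are connected.*

**(a)** *A split can be found in polynomial time. For a yes-instance, some split contains all positive cells.*

**(b)** *Every set of at most $s$ cells that contains all positive cells has weight at least $G$.*

**(c)** *For a no-instance, $w(\mathcal Q\cap\Gamma)\le0$ for every connected set $\mathcal Q\subset\mathbb Z^2$ that is not contained in $\Gamma$.*

**Proof.** Put

$$\ell=L+2,\quad h=4t+G,\quad r=\ell h,\quad\lambda=\ell h^2,\quad D=(t-1)\ell+1,\quad s=\lambda(2t\ell-1).$$

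Then a town has $r^2=\lambda\ell$ cells, and $4rt<\lambda$. Let $B$ be the bounding box of $\lambda X$, and let $\Gamma$ consist of the cells within $\ell_\infty$-distance $\lambda D$ of $B$. The cells in the towns of $X$ are positive, and all others are negative. No town meets the rim. The gate is $\lambda x_0-(\lambda D,0)$, where $x_0$ is a leftmost point of $X$. Since $s<4\lambda D$, the number of non-rim cells is at least $(2\lambda D-1)^2>3s$.

*Part (b).* The weight is at least $2t\lambda\ell-s=\lambda\ge G$.

*Part (a).* We first show that a set $S$ that has fewer than $s$ cells, but otherwise satisfies the definition of a split, can be enlarged by one cell. Let $R$ be the rim without the gate. Some cell outside $S\cup R$ is adjacent to $S$. Choose such a cell $p$ for which the component of $\Gamma\setminus(S\cup\{p\})$ containing $R$ is largest.

Suppose there is another component. Since $\Gamma\setminus\{p\}$ is connected, that component has a cell $p'$ adjacent to $S$. If we choose $p'$ instead of $p$, the component of $R$ contains the previous one and also $p$. This is a contradiction, so $p$ can be added to $S$.

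Growing from the gate alone yields a split. For a yes-instance, take a tree for $X$ with at most $L$ edges inside the bounding box of $X$, and extend it by $D$ edges to the left of $x_0$. Its drawing, with the towns of $X$, is connected and meets the rim only in the gate. It has at most $t\lambda\ell+\lambda(L+D)=s$ cells. Its complement is connected by Lemma 5(a), so it grows to a split.

*Part (c).* Every component $C$ of $\mathcal Q\cap\Gamma$ meets the rim. We show that $w(C)<0$. This is clear if $C$ meets no town. Otherwise, let $C$ meet the towns of $Y$ and have $b$ negative cells. By Lemma 5(b), some tree with fewer than $b+\lambda$ edges contains $\lambda Y$ and a rim cell. At least $\lambda D$ of its edges join cells at different distances from $B$.

If $Y\ne X$, this gives $b>\lambda D-\lambda=(t-1)\lambda\ell$, which is at least the number of positive cells of $C$.

If $Y=X$, map every cell to its nearest cell of $B$. This sends adjacent cells to adjacent or equal cells, fixes $\lambda X$, and collapses those $\lambda D$ edges. So the tree has at least $\lambda D+\mathrm{smt}(\lambda X)\ge\lambda D+\lambda\ell$ edges. Hence $b>t\lambda\ell$, the total number of positive cells. ∎

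### 4.2 Proof of Theorem 2

We attach to the gadget a chain of cells that can be paired off in two ways. The second pairing is available only for a yes-instance, and it changes $k$ seats at once.

Apply Lemma 6 with $G=1$, and choose a sufficiently large, polynomially bounded $N$ with $N^\varepsilon\ge|\Gamma|+1$. Attach a $2\times(k+1)$ rectangle to the left side of $\Gamma$ as follows, with $x_1$ adjacent to the gate:

$$
\begin{array}{|c|c|c|c|c|l}
x_{k+1}&x_k&\cdots&x_2&x_1&\ \text{gate}\\ \hline
o&x_{k+2}&\cdots&x_{2k}&y&\ \text{rim of }\Gamma
\end{array}
$$

For $k=1$ the two rows are $x_2,x_1$ and $o,y$. To the right side of $\Gamma$ attach a single row, the *tail*. It consists of $\kappa-k-1$ *full* cells, followed by enough empty cells to bring the total to $N$. This is possible because $|\Gamma|+\kappa+k+1\le N$. Every column of the resulting polygon is an interval, so there are no holes.

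Let $M-1$ be the number of positive cells, and put $\Gamma'=\Gamma\cup\{y\}$. Give the positive cells population $4k(M+1)$ and the other cells of $\Gamma'$ population $4kM$. All these cells have margin $0$. Put

$$\Delta=\mathrm{Pop}(\Gamma'),\qquad\sigma=4k(sM+M-1)<\Delta/2 .$$

The remaining cells are as follows.

| Cells | Population | Margin |
|---|---|---|
| *heavy* cells $x_{2i-1}$, $1\le i\le k$ | $\Delta-\sigma$ | $-2i$ |
| *light* cells $x_{2i}$, $1\le i\le k$ | $\sigma$ | $2i$ |
| $o$ | $0$ | $0$ |
| $k-1$ of the full cells | $\Delta$ | $0$ |
| the other $\kappa-2k$ full cells | $\Delta$ | $\Delta/2$ |

All vote counts are non-negative integers, and the total population is $\kappa\Delta=O(N^4)$. In any equipartition, each full cell is the only populated cell of its district. Together these districts contribute $-(k-1)\Delta/2$ to the signed sum.

One equipartition always exists. Its other districts are $\Gamma'$ and the pairs $\{x_{2i-1},x_{2i}\}$. Here and below, $o$ joins the district of $x_{k+1}$, and the empty part of the tail joins the district it touches. These $k+1$ districts are tied, so the gap is $(k+1)\Delta/2+(k-1)\Delta/2=k\Delta$.

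**Proof of soundness.** Consider a no-instance and any equipartition. Let $\mathcal Q$ be the district of a heavy cell. It contains no full cell and no second heavy cell.

Suppose that it contains no light cell. Then $\mathrm{Pop}(\mathcal Q\cap\Gamma')=\sigma$. A subset of $\Gamma'$ with $j$ cells, $i$ of them positive, has population $4k(jM+i)$, where $0\le i<M$. So $\mathcal Q\cap\Gamma'$ has exactly $s$ cells and includes all positive cells. Lemma 6(b) gives $w(\mathcal Q\cap\Gamma)\ge1$, contradicting Lemma 6(c).

Thus each heavy cell shares its district with one light cell and no other populated cell. The two are adjacent or are joined through $o$. Vertically adjacent cells $x_i,x_j$ have indices of equal parity, so the heavy cell and the light cell have consecutive indices. A path on $2k$ vertices has only one perfect matching, so the pairs are $\{x_{2i-1},x_{2i}\}$. Only one district remains for $\Gamma'$. Hence the gap is $k\Delta$.

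**Proof of completeness.** For a yes-instance, let $S$ be a split containing all positive cells. Then $\mathrm{Pop}(S)=\sigma$. Use the districts

$$S\cup\{x_1\},\quad\{x_2,x_3\},\ \dots,\ \{x_{2k-2},x_{2k-1}\},\quad\{x_{2k}\}\cup(\Gamma'\setminus S).$$

With $o$ assigned as above, each is connected and has population $\Delta$. The first $k$ have margin $-2$ and the last has margin $2k$. They contribute $(k-1)\Delta/2$, which cancels the contribution of the full cells. Hence the gap is $0$. ∎

### 4.3 Proof of Theorem 3

Put $m=\lceil12/\varepsilon\rceil$.

**Claim 3.1.** *For each of the two classes of inputs, and any prescribed $1\le z\le\kappa/2$, one can construct from $(X,L)$ in polynomial time an instance together with an equipartition. The instance consists of $z$ **slabs** of population $2\Delta$ and $\kappa-2z$ **fillers** of population $\Delta$, and it satisfies the following.*

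1. *$|\mu(\mathcal P)|\le\frac3m\mathrm{Pop}(\mathcal P)$, the number $\mu(\mathcal P)$ is even, and $4$ divides $\Delta$.*
2. *Each filler is connected, has negative margin, and has at least $(1-\frac3m)\frac\Delta2$ A-voters.*
3. *(Soundness.) For a no-instance, every connected set of population at least $2\Delta/m$ has negative margin.*
4. *(Completeness.) For a yes-instance, each slab divides into two connected sets of population $\Delta$, one with positive margin and one with negative margin.*

**Proof for squares with two voters per cell.** Apply Lemma 6 with $G=2$, and rotate $\Gamma$ so that the gate is on top. Let $T\ge m$ be an even integer that exceeds both side lengths of $\Gamma$ by at least $2$.

We cut a square into $\kappa$ congruent rectangles whose sides are multiples of $T^2$. For fixed $\kappa$, take side $\kappa T^2$ and cut it into horizontal strips. For $\alpha=\alpha_1/\alpha_2$, take side $T^{2\alpha_2}$ and cut it into a $T^{2\alpha_1}\times T^{2\alpha_1}$ array of squares. These rectangles form an equipartition. Merge $z$ disjoint pairs of adjacent rectangles into slabs. The others are the fillers.

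Consider a slab or filler with $H$ rows and $W$ columns. Its bottom row and its columns $1,T+1,2T+1,\dots$ are *walls*. The other cells form $W/T$ *rooms* of size $(H-1)\times(T-1)$. Every room has walls on its left and below it, so no two rooms of $\mathcal P$ are adjacent.

In each room of each slab, place a copy of $\Gamma$ against the left wall, starting in the second row. Positive cells get two A-voters. Negative cells and wall cells get two B-voters. All other cells are *neutral* and get one voter of each party.

In each slab or filler, the fraction of non-neutral cells is at most $1/T+1/H+T/H\le3/m$. This gives properties 1 and 2.

A room has population less than $2HT\le2HW/T\le2\Delta/m$. So a connected set of population at least $2\Delta/m$ contains a wall cell. For a no-instance, Lemma 6(c) shows that each copy of $\Gamma$ contributes at most $0$ to its margin. This gives property 3.

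For property 4, let $S$ be a split containing all positive cells. In a slab, let $\mathcal Q$ start as the top row together with all copies of $S$. It is connected through the gates. Each room accounts for one wall cell of the top row and one copy of $S$, of weight at least $2$. So $\mu(\mathcal Q)>0$.

Add neutral cells to $\mathcal Q$ in reading order until it has $HW/2$ cells. There are enough of them, and all those in the first $T$ rows are added, because $TW\le HW/2$. A neutral cell in these rows reaches the top row by moving right to the last column of its room and then up. Each later cell lies directly below a neutral cell that was already added. Hence $\mathcal Q$ is connected.

In the rest of the slab, the remaining wall cells are connected through the bottom row. Each copy of $\Gamma\setminus S$ touches the wall on its left. Each remaining neutral cell reaches the bottom row by moving down. So the rest is connected. It contains wall cells and no positive cell, so its margin is negative.

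**Proof for polygons with one voter per cell.** Apply Lemma 6 with $G=2m+2$. Let $\Delta=mT$, where $T\ge\max\{|\Gamma|,2m\}$ is a multiple of $4$. If $\kappa=N^{\alpha_1/\alpha_2}$ is required, take $\kappa=u^{\alpha_1}$ and $\Delta=u^{\alpha_2-\alpha_1}$, where $u=4m\max\{|\Gamma|,2m\}$.

A filler is a row of $\Delta$ cells. A slab consists of a row of $\Delta-s$ cells leading to the gate of a copy of $\Gamma$, that copy, and a row of $\Delta-|\Gamma|+s$ cells leaving its right side at the same height. Concatenate all slabs and fillers along one horizontal line. The polygon has no holes. Any split divides each slab into two districts, which gives an equipartition.

Positive cells vote for A and negative cells vote for B. Number the cells outside the gadgets $1,2,\dots$ from left to right. Cell $i$ votes for A exactly when $i$ is odd and $i\not\equiv1\pmod T$. Any $j$ consecutively numbered cells then have margin in the interval

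$$\big[-1-2\lceil j/T\rceil,\ \ 1-2\lfloor j/T\rfloor\big].\tag{3}$$

Thus $|\mu(\mathcal P)|\le zT+1+2\kappa m\le3\kappa T$. Also, $\mu(\mathcal P)$ has the parity of $\kappa\Delta$. This gives property 1. A filler has $\Delta/2-m$ A-voters, which gives property 2.

The numbered cells of a connected set are consecutive. If there are fewer than $T$ of them, the set meets at most one gadget, and so it has fewer than $2T=2\Delta/m$ cells. Otherwise their margin is negative by (3), and Lemma 6(c) gives property 3.

For a yes-instance, take the left row of a slab together with a split containing all positive cells. This set has $\Delta$ cells and margin at least $-1-2m+G>0$. The rest of the slab consists of negative gadget cells and at least $T$ consecutively numbered cells, so its margin is negative. Both sets are connected, which gives property 4. ∎

We now derive the two parts of the theorem.

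**(a)** Take $z=\lfloor\kappa/2\rfloor$. For a yes-instance, A wins exactly $z$ districts of some equipartition. For a no-instance, A wins no district of any $\varepsilon$-loose plan. Both bounds follow from (1) and property 1.

**(b)** Take $z=\lfloor(1-\varepsilon)\kappa/2\rfloor\ge1$. There are $f=\kappa-2z\ge\varepsilon\kappa$ fillers, so $|\mu(\mathcal P)|\le f\Delta/4$. The even integer $\mu(\mathcal P)+f\Delta/2$ therefore lies between $0$ and $3f\Delta/4$. The fillers contain at least $3f\Delta/8$ A-voters. Switch these voters to B one at a time until $\mu(\mathcal P)=-f\Delta/2$. No margin increases and the slabs are unchanged, so properties 3 and 4 still hold, and B still wins every filler.

For a yes-instance, (2) now gives gap $0$. For a no-instance, (1) gives gap $z\Delta$ for every $\varepsilon$-loose plan. If $\varepsilon\kappa\le1$, then $z\ge\lfloor(\kappa-1)/2\rfloor$. Otherwise $z>(1-\varepsilon)\kappa/2-1\ge(\kappa-1)/2-\varepsilon\kappa$. Either way the stated bound holds. ∎

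### 4.4 Proof of Theorem 4

Van Bevern et al. [3, Theorem 8] proved that partitioning a grid graph into three-vertex paths is $\mathsf{NP}$-hard. That is, given $X\subseteq\{1,\dots,c\}^2$ with $|X|=3q$ and $c$ polynomial in $q$, it is $\mathsf{NP}$-hard to decide whether $X$ can be partitioned into connected triples.

Let $r\ge10$ be even, and put $\Delta=6r^2$ and $\lambda=r+3r^2/2$. Note that $\lambda$ is even. Let $\mathcal P$ be an $n\times n$ square, where $n\ge2\Delta(c+3)$ is a multiple of $2\Delta$, and let $\kappa=n^2/\Delta$. Horizontal $1\times\Delta$ strips form an equipartition.

For $\alpha=1$, take $r=10$ and $n=1200(c+3)$. For $\alpha=\alpha_1/\alpha_2<1$, take $u=12(c+3)$, $r=u^{\alpha_2-\alpha_1}$ and $n=u^{\alpha_2}$. The conditions on $n$ hold because $2\alpha_1>\alpha_2$, and $\kappa=N^\alpha/6$.

Let $\Lambda$ consist of the first $(n+\Delta)/2$ columns, and let $\mathcal R$ consist of the last $n/2-\Delta$ columns. Put the origin at the lower left cell of $\mathcal R$ and place the towns of $X$. The voters in $\Lambda$ and in the towns support A, and all others support B. Then $\mu(\mathcal P)=(n+q)\Delta$. By (2), the gap is zero exactly when A wins $\kappa/2+n+q$ districts.

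**Proof of soundness.** Suppose that A wins this many districts. More than $\Delta/2$ columns of B-voters separate $\Lambda$ from the towns, so no district won by A meets both.

Let $z_1$ be the number of districts won by A that meet $\Lambda$. Each has at least $\Delta/2$ cells in $\Lambda$. At most $n$ of them leave $\Lambda$, since each one that does uses a cell of its last column. Hence $z_1\Delta\le|\Lambda|+n\Delta/2$, that is, $z_1\le\kappa/2+n$.

So at least $q$ districts won by A avoid $\Lambda$. Such a district has at least $3r^2$ town cells, and therefore meets the towns of a set $Y$ with $|Y|\ge3$. Suppose that $\mathrm{smt}(Y)\ge3$. Then $|Y|\le\mathrm{smt}(Y)+1\le\frac43\mathrm{smt}(Y)$. By Lemma 5(b), the number of B-voters in the district exceeds

$$\lambda\,\mathrm{smt}(Y)-4r|Y|\ \ge\ 3\lambda-16r\ =\ \tfrac92r^2-13r\ >\ \Delta/2,$$

a contradiction. Thus $Y$ is a connected triple, and the district contains all three towns entirely. We obtain $q$ disjoint connected triples.

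**Proof of completeness.** Cut $\mathcal P\setminus\mathcal R$ into horizontal $1\times\Delta$ strips. There are $\kappa/2+n$ of them, and A wins them all. For each triple of the partition of $X$, take its three towns and two roads. This set has $3r^2+2(\lambda-r)=\Delta$ cells, and A wins it by a tie.

The rest of $\mathcal R$ contains only B-voters, and its size is a multiple of $\Delta$. It suffices to find a Hamiltonian cycle in it, which we can cut into paths of $\Delta$ cells.

Divide $\mathcal R$ into $2\times2$ blocks. In the grid of blocks, those that meet the $q$ chosen districts form a drawing of a forest with parameters $r/2$ and $\lambda/2$. This drawing avoids the rim. By Lemma 5(a), the other blocks, which we call free, are connected. Take a spanning tree on them.

Start with the 4-cycle of each free block. For every tree edge, replace the two facing sides of its blocks by the two edges that run between them. The result is one cycle through all cells of the free blocks. It contains every block side that no tree edge crosses.

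The cells still uncovered form dominoes. These are the upper halves of blocks on horizontal roads and the right halves of blocks on vertical roads, outside the towns. The block above such a domino, respectively to its right, is free, and its facing side is on the cycle. Reroute that side through the domino. Different dominoes use different sides, so this completes the cycle. ∎

## 5 An Efficient Algorithm for Squares with One Voter per Cell

The minimum of (2) over all seat counts is a lower bound that ignores geography; see [2] for the geography-free problem. On a large square with one voter per cell and a fixed number of districts, this bound is always attained.

**Theorem 7.** *Fix $\kappa\ge2$. Let $\mathcal P$ be an $n\times n$ square with one voter per cell, where $\kappa$ divides $n^2$. An optimal equipartition can be computed in polynomial time. Moreover, for all $n\ge n_0(\kappa)$ and every arrangement of the voters,*

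$$\mathsf{OPT}_\kappa(\mathcal P)=\min_{z\in\{0,\dots,\kappa\}}\big|\mu(\mathcal P)+(\kappa/2-z)\Delta\big|.$$

**Proof.** Small $n$ is handled by exhaustive search. Implied constants below depend only on $\kappa$. The plan we build has no ties, so by symmetry we may assume that the vote share $v$ of A is at most $1/2$. The minimum is attained at the integer $z\in[0,\kappa]$ nearest to $\kappa(2v-\frac12)$; if there are two, take the smaller. We construct an equipartition in which A wins exactly $z$ districts.

**Bands and rules.** Group the columns into bands, leaving $\kappa$ columns between consecutive bands. The first $\kappa-1$ bands are *valves*, of width $\lceil n^{2/3}\rceil$. They are followed by as many *ordinary* bands of width $\lceil\sqrt n\rceil$ as fit. The union $\mathcal O$ of the ordinary bands has $n^2-O(n^{5/3})$ cells, so the share of A in it is $v'=v+o(1)$.

Each ordinary band will be divided by one of the following rules.

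- A *plain* rule gives the whole band to one district.
- A *comb favoring $i$ over $i'$*, where $|i-i'|=1$, has a phase $\varphi\in\mathbb Z_4$. Columns congruent to $\varphi$ modulo $4$ go to district $i$, and columns congruent to $\varphi+2$ go to district $i'$. We call these columns *spines*. In the other columns, A-voters go to $i$ and B-voters go to $i'$.

**A distribution on rules.** A comb of *weight* $\theta$ is used with probability $\theta/\kappa$, with a uniformly random phase. When it is used, the favored district receives each A-voter with probability $3/4$ and each B-voter with probability $1/4$.

Measure sizes and margins in units of $|\mathcal O|/\kappa$. The comb gives an expected *load* of $\theta(1+2v')/4$ to $i$ and $\theta(3-2v')/4$ to $i'$. If no district has total load above $1$, plain rules can use the remaining probability to make every expected size exactly $1$. Since $(v'-\frac14)-(2v'-1)\frac{1+2v'}4=v'(1-v')$, the expected margin of district $i$ is then

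$$2v'-1+v'(1-v')\big(\text{total weight favoring }i-\text{total weight against }i\big).\tag{4}$$

*Case 1: $v\le3/8$.* If $z=0$, use no combs. Otherwise $v>\frac14+\frac1{4\kappa}$ and $z<\frac\kappa4+\frac12$, so $\kappa\ge4z-1\ge3z$. For $i=1,\dots,z$, favor district $3i-1$ over each of $3i-2$ and $3i$, with weight $2/(1+2v')$. A favored district has load $1$, and the others have load at most $5/6$. By (4), a favored district has expected margin $(4v'-1)/(1+2v')\ge\frac1{2\kappa}$ for large $n$. Every district that is not favored has expected margin at most $-\frac14+o(1)$.

*Case 2: $3/8<v\le1/2$.* Here $1\le z\le\kappa/2$. For $i=1,\dots,z$, favor $2i-1$ over $2i$ with weight $3/2$. For $2z\le j<\kappa$, favor $j$ over $j+1$ with weight $(\kappa-j)/(8\kappa)$. All loads are at most $\frac{29}{32}+o(1)$. Since $v(1-v)\ge\frac{15}{64}$, the districts $1,3,\dots,2z-1$ have expected margin at least $\frac{13}{128}-o(1)$. For every other district, the bracket in (4) is at most $-\frac1{8\kappa}$, so its expected margin is at most $-\frac{15}{512\kappa}+o(1)$.

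In both cases, counted in voters, exactly $z$ expected margins are positive and all have absolute value $\Omega(n^2)$.

**Rounding.** Consider the linear program that assigns each ordinary band fractionally to rules, subject to $2\kappa$ equations saying that each district receives its expected numbers of A-voters and B-voters. The distribution above shows that it is feasible. At a vertex, at most $2\kappa$ bands are fractional. Give these bands arbitrary rules. This changes each count by $O(n^{3/2})$.

**Connecting the districts.** Give each ordinary band an index $j\in\{1,\dots,\kappa-1\}$ such that its rule uses only districts from $\{j,j+1\}$. Give the $j$-th valve index $j$.

We draw $\kappa$ disjoint paths, called *wires*, across the square from left to right. Number the rows from the top. In a band of index $j$, wire $i$ runs along row $i$ if $i\le j$, and along row $n-\kappa+i$ otherwise. Between two bands, the wires that change rows all move in the same direction, and each uses its own column. The lowest of them moves first if they descend, and the highest moves first if they ascend. After the last band, the wires continue straight. Assign wire $i$ to district $i$.

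The *body* of a band of index $j$ is its rectangle between wires $j$ and $j+1$. In the body of an ordinary band, follow the rule, but skip any cell whose neighboring spine of the required district lies outside the band. Every spine touches both wires, so the districts are connected.

Outside the valves, $O(n^{3/2})$ cells remain unassigned. Each has a wire in its column, so they can be attached one at a time to adjacent districts. All districts now have the same size up to $O(n^{3/2})$.

**Exact balance.** Each valve body has $V=\Theta(n^{5/3})$ cells. The current size of district $i$ is therefore $a_i=\Delta-\frac{\kappa-1}\kappa V+O(n^{3/2})$. For $1\le j<\kappa$ put

$$y_j=j\Delta-(a_1+\dots+a_j)-(j-1)V=\Big(1-\frac j\kappa\Big)V+O(n^{3/2}).$$

For large $n$, this integer lies in $[0,V]$. Give the first $y_j$ cells of the $j$-th valve body, in reading order, to district $j$, and give the rest to district $j+1$. The former connect upwards to wire $j$, and the latter connect downwards to wire $j+1$.

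Every district now has exactly $\Delta$ cells. Its margin differs from the expected margin by $O(n^{5/3})$, so it has the same sign. Thus A wins exactly $z$ districts, and no district is tied. ∎

## 6 Conclusion and future research

Unless $\mathrm P=\mathsf{NP}$, an arbitrary valid map already has an essentially optimal worst-case additive guarantee for the efficiency gap, even when populations are polynomial. For a fixed number of districts, this remains true on squares with two voters per cell, while squares with one voter per cell can be solved exactly.

Two questions remain open. For squares with one voter per cell, we do not know the complexity when $\kappa$ is unbounded but at most about $\sqrt N$; this includes an $n\times n$ square with $n$ districts. Also, our reductions rely on narrowly decided districts with thin parts. They do not determine what can be approximated when districts must be compact or must be won by a fixed percentage.
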